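\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{Decentralized Certificates for Grid-Forming Droop Control: Asymptotically Sharp Tuning Rules and an Exact Two-Bus Test for Uniform R/X}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the small-signal stability of heterogeneous droop-controlled grid-forming converters whose frequency and voltage loops are coupled by dynamic lines. We use the model of H\"aberle et al., which assumes ideal inner loops and zero steady-state angle differences. First, we give closed-form local tuning rules that allow non-uniform R/X ratios and contain their conditions for every ratio $\rho\le1$. With enough virtual inertia, the certified normalized frequency droop rises from about $0.4\rho$ to about $1/(4\rho)$, and our frequency-droop bounds are sharp as $\rho\to0$. Second, for uniform $\rho$, we give a necessary and sufficient condition. Convex, monotone specifications for the two loops stabilize every network of every size if and only if they stabilize two identical converters on one line. For unequal voltage magnitudes this needs an explicit gain restriction, which the earlier conditions satisfy. Third, for uniform $\rho$ and zero power flow, we prove a corresponding equivalence and a closed-form rule for the unapproximated line dynamics, where the earlier conditions can fail.
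\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{rid-forming} (GFM) converters react fast enough to interact with the electromagnetic dynamics of transmission lines. Droop settings that are harmless in a quasi-stationary network model can therefore cause oscillations \cite{gross,gorbunov}. Since a system-wide study cannot be repeated for each new unit, operators need conditions that each converter can check from its own settings and a few network data.

H\"aberle, He, Huang, D\"orfler and Low \cite[Thm.~2]{haberle} obtained such conditions for heterogeneous droop controllers with coupled frequency and voltage dynamics; see also \cite{huang}. Their proof uses loop shifting and passivity, and assumes a small, uniform resistance-inductance ratio $\rho$. The conditions are only sufficient, and they limit the normalized frequency droop to about $0.4\rho$, however much virtual inertia is installed. In their three-bus example this is a droop of $0.33\%$. It is natural to ask how much of this restriction is caused by the network and how much by the proof.

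In this paper, we answer that question with three results.
\begin{itemize}
\item Theorem~\ref{thm:rules} gives two closed-form rules for the network model of \cite{haberle}, extended to non-uniform R/X ratios. The first contains the conditions of \cite{haberle} for $\rho\le1$. The second uses virtual inertia and gains a factor of order $\rho^{-2}$. The frequency-droop bounds of both are sharp as $\rho\to0$.
\item Theorem~\ref{thm:exact} determines, for uniform $\rho$, exactly which convex, monotone specifications of the two droop loops are safe on all networks. The test involves one polynomial family of degree at most seven. An explicit gain restriction is assumed when the voltage magnitudes differ.
\item Theorem~\ref{thm:full} removes the small-$\rho$ approximation of the lines, for uniform $\rho$ and zero power flow.
\end{itemize}
As in \cite{haberle}, we neglect inner loops, load sensitivities and steady-state angle differences.

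The closest work besides \cite{haberle} is that of Gorbunov et al.\ \cite{gorbunov}. They decompose a network at zero power flow into two-bus equivalents when all converters share one filter time constant and one ratio of droop gains, and they support the case of unequal ratios numerically. Unlike that decomposition, our reduction allows all four parameters to vary between converters, so that no common modal basis exists. Unlike the conditions in \cite{pates,gross,saba}, ours include the voltage loop. The certificates in \cite{wang} account for the operating point, but use quasi-stationary lines. The frequency-domain tests in \cite{vorobev,hallinan,sdp} cover much more general devices. They are sufficient conditions, whereas a specification that fails our exact test admits an unstable two-bus system.

Several ingredients of our proofs are known. Scaling by the self-susceptance and separating devices from the network by half-planes appear in \cite{pates,saba}, and continuation from a stable system appears in \cite{vorobev}. Averaging the two channels separately is the idea behind the quadratic numerical range of Langer and Tretter \cite{langer}. That range usually gives only a spectral enclosure. Our main step is to show that an actual two-bus system reproduces the relevant averaged modes.

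Section~\ref{sec:found} fixes the notion of stability, and Section~\ref{sec:model} describes the models. Section~\ref{sec:main} states the conditions and proves the main results. Section~\ref{sec:case} evaluates them on the example of \cite{haberle}, and Section~\ref{sec:concl} concludes. The lemmas and corollaries are proved in the appendices.

\section{Foundations}\label{sec:found}

\subsection{Preliminaries}
We write $\jj$ for the imaginary unit, $x^\star$ for the conjugate transpose, $\|x\|$ for the Euclidean norm and $\one$ for the all-ones vector. Arguments of complex numbers lie in $(-\pi,\pi]$. LHP and RHP stand for the left and right half plane. A polynomial is \emph{Hurwitz} if its roots lie in the open LHP. Besides linear algebra, we use only the Routh--Hurwitz criterion and the continuity of the zeros of analytic functions under locally uniform limits.

\subsection{Transfer Functions \& Stability}
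We use the same notion of stability as \cite{haberle}.

\begin{definition}[Internal Feedback Stability]\label{def:stab}
Let $\mathcal D_0$ and $\mathcal N_0$ be proper real rational transfer matrices, and let $J=(I+\mathcal D_0\mathcal N_0)^{-1}$. Their negative feedback interconnection is \emph{stable} if $J\mathcal D_0$, $J\mathcal D_0\mathcal N_0$, $\mathcal N_0J\mathcal D_0$ and $\mathcal N_0J$ are proper and have no poles in the closed RHP.
\end{definition}

\section{Power System Model}\label{sec:model}

\subsection{Small-Signal Network Dynamics}
The network is a connected graph with $n\ge2$ converter nodes. A line $e=\{i,j\}$ has susceptance $b_e=b_{ij}>0$ and R/X ratio $\rho_e=\rho_{ij}\in[\rho_-,\rho_+]$, where $\rho_->0$. In the \emph{uniform} case, $\rho_-=\rho_+=\rho$. The steady-state voltage magnitudes satisfy $0<v_i\le\bar v$. Sums and minima over $j$ run over the neighbors of $i$.

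We measure $s$ and $\omega$ in units of the nominal frequency $\omega_0$. Define
\begin{gather*}
\Delta_e(s)=1+(\rho_e+s)^2,\quad g_e=1/\Delta_e,\quad\Lambda=\diag(\Delta_e),\\
w_i=2\bar v^2\sum_jb_{ij},\qquad r_i=\sum_j\frac{b_{ij}v_i(v_i-v_j)}{1+\rho_{ij}^2},
\end{gather*}
and let $W=\diag(w_i)$ and $R=\diag(r_i)$. Orient the lines arbitrarily, define the matrix $C$ by
\[
(C\theta)_e=\sqrt{b_e}\,(v_i\theta_i-v_j\theta_j),
\]
and put $K(s)=C^\top\Lambda(s)^{-1}C$. Let $\theta$ and $u$ collect the angle deviations and the relative voltage-magnitude deviations. The deviations of the power injections are $(p,q)=N(s)(\theta,u)$.

\begin{definition}[Dynamic Network Model]
\begin{equation}\label{eq:N}
N(s)=\begin{bmatrix}K(s)-R&sK(s)\\-sK(s)&K(s)+R\end{bmatrix}.
\end{equation}
\end{definition}
For uniform $\rho$, this is the model \cite[eq.~(18)]{haberle} of the theorem that we improve, with the variables reordered. It omits off-diagonal terms proportional to $\rho$. For non-uniform ratios, \eqref{eq:N} makes the same approximation line by line. We also consider the model \cite[eq.~(13)]{haberle}, which keeps these terms, at equal voltages.

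\begin{definition}[Unapproximated Model at Zero Power Flow]
For uniform $\rho$ and $v_1=\dots=v_n$,
\begin{equation}\label{eq:Nfull}
N(s)=\begin{bmatrix}K(s)&(\rho+s)K(s)\\-(\rho+s)K(s)&K(s)\end{bmatrix}.
\end{equation}
\end{definition}

On the imaginary axis, $\im g_e(\jj\omega)=-\omega h_e(\omega)$, where $h_e(\omega)=2\rho_e/|\Delta_e(\jj\omega)|^2$. The identities
\begin{align*}
|\Delta_e(\jj\omega)|^2&=(1-\rho_e^2-\omega^2)^2+4\rho_e^2\\
&=(1+\rho_e^2-\omega^2)^2+4\rho_e^2\omega^2\\
&=(1-\omega^2)^2+2\rho_e^2(1+\omega^2)+\rho_e^4
\end{align*}
give, for $\omega\ge0$,
\begin{equation}\label{eq:h}
\max\{1,\omega\}\,h_e(\omega)\le\frac1{2\rho_e},\qquad|\Delta_e(\jj\omega)|\ge|1-\omega^2|.
\end{equation}

The next lemma bounds the effect of unequal voltages by the slack in the usual Laplacian estimate.

\begin{lemma}\label{lem:net}
Let $\varepsilon=1/(6(1+\rho_-^2))$. For all $\theta\in\mathbb C^n$,
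\begin{align}
\|C\theta\|^2&\le\theta^\star W\theta,\label{eq:CW}\\
-\theta^\star R\theta&\le\varepsilon\,(\theta^\star W\theta-\|C\theta\|^2).\label{eq:RW}
\end{align}
Moreover, $r_i\ge-w_i/(8(1+\rho_-^2))$ for all $i$.
\end{lemma}

\subsection{Grid-Forming Converter Dynamics}
Converter $i$ uses filtered droop control,
\begin{equation}\label{eq:droop}
\omega_0s\,\theta_i=-\frac{d_{\p,i}}{1+\ttau_{\p,i}s}\,p_i,\qquad
v_iu_i=-\frac{d_{\q,i}}{1+\ttau_{\q,i}s}\,q_i .
\end{equation}
The gains $d_{\p,i},d_{\q,i}$ are positive, and $\ttau_{\p,i},\ttau_{\q,i}\ge0$ are the filter time constants multiplied by $\omega_0$. The normalized gains are
\[
\alpha_{\p,i}=\frac{d_{\p,i}}{\omega_0}\bar v^2\sum_jb_{ij},\qquad
\alpha_{\q,i}=\frac{d_{\q,i}}{v_i}\bar v^2\sum_jb_{ij}.
\]
Our $\alpha_{\p,i}$ is that of \cite{haberle}, and our $\alpha_{\q,i}$ is $\bar v^2$ times theirs. We also use the equivalent coordinates
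\[
(a_i,m_i)=\frac{(1,\ttau_{\p,i})}{2\alpha_{\p,i}},\qquad
(k_i,c_i)=\frac{(1,\ttau_{\q,i})}{2\alpha_{\q,i}},
\]
which range over $\mathbb H=(0,\infty)\times[0,\infty)$. They are the frequency damping, virtual inertia, voltage stiffness and voltage damping per unit of $w_i$. Then \eqref{eq:droop} reads $-p=Y_\p\theta$ and $-q=Y_\q u$, where
\[
Y_\p=W\diag(a_is+m_is^2),\qquad Y_\q=W\diag(k_i+c_is).
\]
These matrices are linear in the new coordinates. Hence, for nonzero $\theta$ and $u$,
\begin{equation}\label{eq:avg}
\frac{\theta^\star Y_\p\theta}{\theta^\star W\theta}=as+ms^2,\qquad
\frac{u^\star Y_\q u}{u^\star Wu}=k+cs,
\end{equation}
where $(a,m)$ is a convex combination of the $(a_i,m_i)$, and $(k,c)$ is one of the $(k_i,c_i)$.

\subsection{Dynamic Power System Model}
Let $Y=\diag(Y_\p,Y_\q)$ and $S=\diag(\omega_0sI,\diag(v_i))$. The closed loop is the interconnection of $\mathcal D_0=SY^{-1}$ and $\mathcal N_0=NS^{-1}$. Its characteristic matrix is
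\[
T(s)=Y(s)+N(s).
\]
We will always have
\begin{equation}\label{eq:stiff}
w_ik_i+r_i>0\quad\text{for all }i.
\end{equation}
This is trivial at equal voltages, where $R=0$. In general it follows from $\alpha_{\q,i}<4(1+\rho_-^2)$, by Lemma~\ref{lem:net}.

\begin{lemma}\label{lem:zeros}
Consider either network model and assume \eqref{eq:stiff}. If the only zero of $\det T$ in the closed RHP is a simple zero at the origin, the closed loop is stable. If $\det T$ has a zero $s_0\ne0$ in the closed RHP, it is not stable.
\end{lemma}

\begin{lemma}\label{lem:cont}
Consider the model \eqref{eq:N}. Assume \eqref{eq:stiff}, and that $a_i\ge h_e(0)$ whenever line $e$ meets node $i$. Suppose that $T(\jj\omega)$ is nonsingular for all $\omega>0$, and remains so when all droop gains are multiplied by any $\lambda\in(0,1]$. Then the closed loop is stable.
\end{lemma}

\section{Decentralized Stability Conditions}\label{sec:main}

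\subsection{Local Tuning Rules and Grid Codes}
Both rules require $\ttau_{\q,i}>0$ and
\begin{equation}\label{eq:V}
\alpha_{\q,i}<4(1+\rho_-^2).
\end{equation}
\emph{Rule A} needs no inertia. It lets the two loops share the damping provided by the adjacent lines:
\begin{equation}\label{eq:A}
\alpha_{\p,i}+\frac{\alpha_{\q,i}}{\ttau_{\q,i}}<\min_j\rho_{ij}.
\end{equation}
\emph{Rule B} uses two constants $\nu\in(0,1)$ and $\mu\in(0,\rho_-)$, fixed once for the whole system. With $\kappa=\rho_-+\sqrt{\rho_-^2+1/4}$, it requires
\begin{subequations}\label{eq:B}
\begin{align}
\alpha_{\q,i}&\le\mu\,\ttau_{\q,i},\label{eq:B1}\\
\alpha_{\p,i}&<\frac{(1-\nu)^2}{4\rho_+},\label{eq:B2}\\
\ttau_{\p,i}&>\alpha_{\p,i}\Big(\frac2\nu+\frac{\kappa}{\rho_--\mu}\Big).\label{eq:B3}
\end{align}
\end{subequations}
In the proof, the damping bound \eqref{eq:B2} excludes undamped modes below the frequency $\sqrt\nu$, and the inertia bound \eqref{eq:B3} excludes those above it.

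To state a converse, we need a class of specifications.

\begin{definition}[Monotone Code]\label{def:code}
A \emph{monotone code} is a product $\mathcal P\times\mathcal Q$ of nonempty, convex, relatively open subsets of $\mathbb H$, each closed under increasing either coordinate. Converter $i$ \emph{complies} if $(a_i,m_i)\in\mathcal P$ and $(k_i,c_i)\in\mathcal Q$.
\end{definition}

Strict upper bounds on any of $\alpha_\p$, $\alpha_\p/\ttau_\p$, $\alpha_\q$ and $\alpha_\q/\ttau_\q$ define a monotone code. Convex trade-offs between damping and inertia are also allowed. For uniform $\rho$ we drop the index $e$ and define the two-bus polynomials
\begin{align}
\chi&=(1+\Delta P)(1+\Delta Q)+s^2,\label{eq:chi}\\
\hat\chi&=(1+P)(1+Q)+(\rho+s)^2PQ,\label{eq:chihat}
\end{align}
where $P=as+ms^2$ and $Q=k+cs$.

\subsection{Main Results}

\begin{theorem}[Closed-Form Certificates]\label{thm:rules}
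Consider the model \eqref{eq:N}, with any ratios $\rho_e\in[\rho_-,\rho_+]$ and any voltages $v_i\in(0,\bar v]$. Let \eqref{eq:V} hold at every node. If all converters satisfy Rule A, or all converters satisfy Rule B, then the closed loop is stable.
\end{theorem}

\begin{corollary}[Comparison]\label{cor:contain}
For uniform $\rho\le1$ and $\bar v=1.1$, the conditions of \cite[Thm.~2]{haberle} imply \eqref{eq:V} and Rule A. They also imply the inequality $\alpha_{\q,i}<3(1+\rho^2)$.
\end{corollary}

\begin{theorem}[Exact Two-Bus Test]\label{thm:exact}
Consider the model \eqref{eq:N} with fixed uniform $\rho>0$. Let $\mathcal P\times\mathcal Q$ be a monotone code, each of whose members satisfies
\begin{subequations}\label{eq:restr}
\begin{gather}
\alpha_\q\le3(1+\rho^2),\label{eq:restr1}\\
\alpha_\p\le3(1+\rho^2)\ttau_\p\quad\text{or}\quad\alpha_\p+\alpha_\q/\ttau_\q<\rho.\label{eq:restr2}
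\end{gather}
\end{subequations}
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] Every network of complying converters is stable, for all sizes, topologies, susceptances and voltages $v_i\in(0,\bar v]$.
\item[(ii)] Every system of two identical complying converters on one line, with $v_1=v_2=\bar v$, is stable.
\item[(iii)] $\chi$ is Hurwitz for all $(a,m,k,c)\in\mathcal P\times\mathcal Q$.
\end{enumerate}
If (i) is restricted to networks with equal voltages, the equivalence holds without \eqref{eq:restr}.
\end{theorem}

The conditions of \cite{haberle} satisfy \eqref{eq:restr} by Corollary~\ref{cor:contain}. Within the class of Theorem~\ref{thm:exact}, no other method can certify a code that fails (iii). The next corollary shows that the closed-form rules lose little when $\rho$ is small.

\begin{corollary}[Sharpness]\label{cor:sharp}
Consider \eqref{eq:N} with uniform $\rho$.
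\begin{enumerate}
\item[(a)] Every member of a monotone code with property (ii) satisfies $\alpha_\p\le(1+\rho^2)^2/(4\rho)$ and
\begin{equation}\label{eq:sisop}
\alpha_\p<\rho(1+\rho^2)\,\frac{1+2\rho\ttau_\p+(1+\rho^2)\ttau_\p^2}{(1+2\rho\ttau_\p)^2}.
\end{equation}
\item[(b)] Fix $p_0,q_0>0$ and $\ttau_\p\ge0$ with $p_0/(1+\ttau_\p^2)+q_0>1$. For all sufficiently small $\rho$, the two-bus system with $\alpha_\p=p_0\rho$, $\alpha_\q=1$ and $\alpha_\q/\ttau_\q=q_0\rho$ is unstable.
\end{enumerate}
\end{corollary}

By (b) with $\ttau_\p=0$, the right side of \eqref{eq:A} cannot be multiplied by any constant greater than one. Now take $\nu=\sqrt\rho$ and $\mu=q_0\rho$, with $q_0\in(0,1)$ fixed. As $\rho\to0$, the bounds \eqref{eq:B2} and \eqref{eq:B3} become
\[
\alpha_\p<\frac{1-o(1)}{4\rho},\qquad\frac{\alpha_\p}{\ttau_\p}<(2-o(1))(\rho-\mu).
\]
By (a), and by (b) with $\ttau_\p=1$, neither can be raised by a constant factor. We do not claim that \eqref{eq:V} is sharp.

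\begin{theorem}[Unapproximated Line Dynamics]\label{thm:full}
Consider the model \eqref{eq:Nfull}, with any uniform $\rho>0$ and equal voltages. Let $\mathcal P,\mathcal Q\subset\mathbb H$ be convex and closed under multiplication by scalars $\sigma\ge1$, and let $\mathcal Q$ be closed under increasing $k$. In any network whose converters have parameters in $\mathcal P\times\mathcal Q$, every zero of $\det T$ outside $(-\infty,0]\cup\{-\rho\pm\jj\}$ is a root of $\hat\chi$ for some member of $\mathcal P\times\mathcal Q$. All such networks are stable if and only if $\hat\chi$ is Hurwitz on $\mathcal P\times\mathcal Q$.
\end{theorem}

\begin{corollary}\label{cor:full}
Consider the model \eqref{eq:Nfull}.
\begin{enumerate}
\item[(a)] Fix $\nu\in(0,1)$, $\mu\in(0,\rho)$ and $\bar\alpha,\bar\tau>0$. The closed loop is stable if every converter satisfies
\begin{gather*}
\alpha_{\q,i}\le\min\{\bar\alpha,\mu\ttau_{\q,i}\},\qquad\ttau_{\q,i}\le\bar\tau,\\
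\alpha_{\p,i}<\frac{(1-\nu)^2}{4\rho(1+\rho\bar\alpha\bar\tau)},\\
\ttau_{\p,i}>\alpha_{\p,i}\Big(\frac2\nu+\Big(1+\frac{3\rho^2}\nu\Big)\frac\kappa{\rho-\mu}\Big).
\end{gather*}
\item[(b)] For every $\rho>0$, some two-bus system satisfies the conditions of \cite[Thm.~2]{haberle} and is not stable.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) shows that the benefit of inertia is not produced by the approximation in \eqref{eq:N}. Part (b) does not contradict \cite{haberle}, whose theorem concerns \eqref{eq:N}. It uses very slow filters, for which the omitted resistive coupling causes negative damping. This is why (a) bounds $\ttau_{\q,i}$ from above.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rules}}
Condition \eqref{eq:V} gives \eqref{eq:stiff}. Rule A gives $a_i>1/(2\rho_e)\ge h_e(0)$ for the lines at node $i$, and Rule B gives $a_i>2\rho_+\ge h_e(0)$. All hypotheses survive a reduction of the gains. By Lemma~\ref{lem:cont}, it therefore suffices to exclude a solution of
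\begin{equation}\label{eq:mode}
T(\jj\omega)(\theta,u)=0,\qquad\omega>0,\quad(\theta,u)\ne0.
\end{equation}
Suppose that one exists, and put $s=\jj\omega$, $x=C\theta$ and $y=Cu$.

\subsubsection*{I. Rule A}
Multiply \eqref{eq:mode} by $(\theta,u)^\star$, take imaginary parts and divide by $\omega$. With $\rho_i=\min_j\rho_{ij}$, the bound \eqref{eq:h} gives
\begin{align*}
&\sum_iw_i(a_i|\theta_i|^2+c_i|u_i|^2)\\
&\quad=\sum_eh_e\big(|x_e|^2+|y_e|^2-2\omega\im(\bar x_ey_e)\big)\\
&\quad\le\sum_e\frac{(|x_e|+|y_e|)^2}{2\rho_e}\le\sum_i\frac{w_i(|\theta_i|+|u_i|)^2}{2\rho_i}.
\end{align*}
The last step uses $(|x_e|+|y_e|)^2\le2b_e\bar v^2\sum_{i\in e}(|\theta_i|+|u_i|)^2$. By the Cauchy--Schwarz inequality,
\[
(|\theta_i|+|u_i|)^2\le(a_i^{-1}+c_i^{-1})(a_i|\theta_i|^2+c_i|u_i|^2).
\]
Rule A says that $a_i^{-1}+c_i^{-1}<2\rho_i$, so we have a contradiction.

\subsubsection*{II. Rule B: Elimination of the Voltages}
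Let $G=(Y_\q+R)^{-1}$. By \eqref{eq:stiff} and \eqref{eq:B1}, its diagonal entries satisfy $\re G_i>0$ and $-2\mu/(\omega w_i)\le\im G_i\le0$. Put $M=\Lambda+CGC^\top$. Inequality \eqref{eq:CW} is equivalent to $CW^{-1}C^\top\preceq I$. Hence every Rayleigh quotient $E=\varphi^\star M\varphi/\|\varphi\|^2$ satisfies
\begin{equation}\label{eq:E}
\re E\ge1-\omega^2,\qquad2\rho_-\omega-\frac{2\mu}\omega\le\im E\le2\rho_+\omega.
\end{equation}
With $\delta=2(\rho_--\mu)>0$, it follows that
\begin{equation}\label{eq:E2}
\begin{aligned}
\im E&\ge\delta&&\text{if }\omega\ge1,\\
\omega\im E+2\rho_-\re E&\ge\delta&&\text{if }\omega<1.
\end{aligned}
\end{equation}
In particular, $E\ne0$ and $M$ is nonsingular. We claim that
\begin{equation}\label{eq:invE}
\re(1/E)\le\kappa/\delta.
\end{equation}
For $\omega\ge1$, we have $|\re E|/|E|^2\le1/(2\delta)$, and $\kappa>1/2$. For $\omega<1$, we have $\re E>0$, and so
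\[
\delta\re E\le\re E\,(2\rho_-\re E+|\im E|)\le\kappa|E|^2.
\]
Here we used that $\kappa$ is the largest eigenvalue of $\left[\begin{smallmatrix}2\rho_-&1/2\\1/2&0\end{smallmatrix}\right]$.

Now let $\varphi=\Lambda^{-1}(x-y/s)$. The second block row of \eqref{eq:mode} reads $u=sGC^\top\varphi$, and therefore $x=M\varphi$. Substitute $y=s(x-\Lambda\varphi)$ in the first block row and multiply by $\theta^\star$. This gives
\begin{equation}\label{eq:Phi}
-\theta^\star(Y_\p-R)\theta=\Phi:=(1-\omega^2)\,x^\star\Lambda^{-1}x+\omega^2x^\star\varphi.
\end{equation}
If $x=0$, then $\varphi=0$ and $u=0$, and the imaginary part of \eqref{eq:Phi} gives $\theta=0$. We may thus normalize $\|x\|=1$. With $E=\varphi^\star x/\|\varphi\|^2$, we have $x^\star\varphi=\vartheta/E$, where $\vartheta=|\varphi^\star x|^2/\|\varphi\|^2\in(0,1]$. Put $\sigma=\theta^\star W\theta\ge1$. By \eqref{eq:avg} and \eqref{eq:RW},
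\begin{equation}\label{eq:Phi2}
-\im\Phi=\sigma a\omega,\qquad\re\Phi\ge\sigma m\omega^2-\varepsilon(\sigma-1).
\end{equation}
By \eqref{eq:B2} and \eqref{eq:B3}, the averaged parameters satisfy $a>2\rho_+/(1-\nu)^2$ and $m>1/\nu+\kappa/\delta$.

\subsubsection*{III. Rule B: Low Frequencies}
Let $\omega^2\le\nu$. By \eqref{eq:h} and \eqref{eq:E}, both $h_e$ and $\im E/(\omega|E|^2)$ are at most $2\rho_+/(1-\omega^2)^2$. Hence
\[
a\le-\frac{\im\Phi}\omega\le\big((1-\omega^2)+\omega^2\big)\frac{2\rho_+}{(1-\omega^2)^2}\le\frac{2\rho_+}{(1-\nu)^2},
\]
which is a contradiction.

\subsubsection*{IV. Rule B: High Frequencies}
Let $\omega^2>\nu$. Then $m\omega^2>1>\varepsilon$, so \eqref{eq:Phi2} gives
\[
\re\Phi\ge m\omega^2>1+\omega^2\kappa/\delta.
\]
However, \eqref{eq:h} and \eqref{eq:invE} give $\re\Phi\le1+\omega^2\kappa/\delta$. This contradiction completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
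Clearly (i) implies (ii). In the system of (ii), $T$ maps the vectors with $\theta_1=-\theta_2$ and $u_1=-u_2$ to vectors of the same kind. On them it acts as
\[
w_1\begin{bmatrix}P+g&sg\\-sg&Q+g\end{bmatrix},
\]
which has determinant $w_1^2g^2\chi$. Since $\chi(0)>0$, Lemma~\ref{lem:zeros} shows that (ii) implies (iii). We prove that (iii) implies (i) in four steps. The restriction \eqref{eq:restr} is used only when $R\ne0$.

\subsubsection*{I. The Single Loops}
Let $\chi_\p=1+\Delta P$ and $\chi_\q=1+\Delta Q$. Replace $(k,c)$ by $\sigma(k,c)$ and let $\sigma\to\infty$. Then $\chi/\sigma\to\chi_\p\Delta Q$, so $\chi_\p$ has no root in the open RHP. The same argument applies to $\chi_\q$.

By the Routh--Hurwitz criterion, $\chi_\p$ is Hurwitz exactly when \eqref{eq:sisop} holds; see \cite{gross} for this frequency-only problem. Likewise, $\chi_\q$ is Hurwitz exactly when
\[
\alpha_\q\ttau_\q<\rho\big(1+2\rho\ttau_\q+(1+\rho^2)\ttau_\q^2\big).
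\]
The absence of roots in the open RHP gives both inequalities in non-strict form throughout the code. The code is relatively open, so the gains of any member can be slightly increased within it. Both inequalities are therefore strict, and $\chi_\p$ and $\chi_\q$ are Hurwitz on the code. Letting $\ttau_\p\to\infty$ in \eqref{eq:sisop} gives
\begin{equation}\label{eq:a0}
a\ge2\rho/(1+\rho^2)^2=h(0).
\end{equation}

Condition \eqref{eq:stiff} holds, and the code is closed under reduction of the gains. By Lemma~\ref{lem:cont}, it again suffices to exclude \eqref{eq:mode}. Fix $\omega>0$ and write $g=g(\jj\omega)$, $h=h(\omega)$ and $\psi=-\arg g\in(0,\pi)$. Define
\begin{align*}
\mathcal P_\omega&=\{-m\omega^2+\jj a\omega:(a,m)\in\mathcal P\},\\
\mathcal Q_\omega&=\{k+\jj c\omega:(k,c)\in\mathcal Q\}.
\end{align*}
The set $\mathcal P_\omega$ lies in the closed second quadrant and is invariant under translations to the left and upward. The set $\mathcal Q_\omega$ lies in the closed first quadrant and is invariant under translations to the right and upward. We have shown that
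\begin{equation}\label{eq:notg}
-g\notin\mathcal P_\omega\cup\mathcal Q_\omega.
\end{equation}

\subsubsection*{II. Averaging}
Assume \eqref{eq:mode}, and put $x=C\theta$ and $y=Cu$. Multiplying the block rows by $\theta^\star$ and $u^\star$ gives
\begin{equation}\label{eq:rows}
\begin{aligned}
\theta^\star(Y_\p-R)\theta+g\|x\|^2+\jj\omega g\,x^\star y&=0,\\
u^\star(Y_\q+R)u+g\|y\|^2-\jj\omega g\,y^\star x&=0.
\end{aligned}
\end{equation}
If $x=0$, the imaginary part of the first equation gives $\theta=0$. If $y=0$, the real part of the second gives $u=0$.

For $y\ne0$, put $Q=u^\star(Y_\q+R)u/\|y\|^2$ and $\sigma'=u^\star Wu/\|y\|^2\ge1$. Let $(k,c)\in\mathcal Q$ be the average in \eqref{eq:avg}. Then $\im Q=\sigma'c\omega\ge c\omega$. Also $\re Q\ge k$. This is clear for $R=0$. Otherwise $\re Q\ge\sigma'k-\varepsilon(\sigma'-1)$ by \eqref{eq:RW}, and $k\ge\varepsilon$ by \eqref{eq:restr1}. Hence $Q\in\mathcal Q_\omega$.

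If $x=0$, then $y\ne0$ and \eqref{eq:rows} gives $Q=-g$, contrary to \eqref{eq:notg}. So $x\ne0$, and we put $P=\theta^\star(Y_\p-R)\theta/\|x\|^2$. With $X=P+g$ and $Z=Q+g\ne0$, equations \eqref{eq:rows} give
\begin{equation}\label{eq:eta}
XZ=\eta\,\omega^2g^2,\qquad\eta=\frac{|x^\star y|^2}{\|x\|^2\|y\|^2}\in[0,1].
\end{equation}
If $y=0$, then $X=0$, and \eqref{eq:eta} holds with $\eta=0$ and any choice of $Q\in\mathcal Q_\omega$.

\subsubsection*{III. Unequal Voltages}
We show that $P\in\mathcal P_\omega$. Let $(a,m)\in\mathcal P$ be the average in \eqref{eq:avg}, and let $\sigma=\theta^\star W\theta/\|x\|^2\ge1$. Then $\im P=\sigma a\omega$, so it suffices to prove that $\re P\le-m\omega^2$. This is clear for $R=0$. In general, \eqref{eq:RW} gives
\[
\re P\le-m\omega^2+(\sigma-1)(\varepsilon-m\omega^2).
\]
Suppose that $\re P>-m\omega^2$. Then $m\omega^2<\varepsilon$ and $\re P>-\varepsilon$.

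First let $\omega\le1$. Since $\re\Delta=1+\rho^2-\omega^2\ge\rho^2$,
\[
0<\frac1{\re g}=\re\Delta+\frac{4\rho^2\omega^2}{\re\Delta}\le4+\rho^2<\frac1\varepsilon.
\]
Thus $\re g>\varepsilon>m\omega^2$, $\psi<\pi/2$ and $\re X>0$. If $\im X\le0$, then $h\ge a$. Hence $-g=-\re g+\jj\omega h\in\mathcal P_\omega$, contrary to \eqref{eq:notg}. If $\im X>0$, then $\arg X\in(0,\pi/2)$ and $\arg Z\in[-\psi,\pi/2)$. So $XZ\ne0$ has its argument in $(-\psi,\pi)$, whereas \eqref{eq:eta} requires the argument $-2\psi\in(-\pi,-\psi)$.

Now let $\omega>1$. Then $m<\varepsilon$, so the first alternative in \eqref{eq:restr2} fails for $(a,m)$. The second must hold for every member of $\mathcal Q$. With $c'=\im Q/\omega$ and $h_0=1/(2\rho)$, it gives $1/a+1/c'<1/h_0$. Equivalently, $a,c'>h_0$ and $(a-h_0)(c'-h_0)>h_0^2$. Since $h\le h_0$, both $X$ and $Z$ lie in the open upper half plane, and
\[
\im X\,\im Z\ge\omega^2(a-h)(c'-h)>\omega^2h_0^2.
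\]
By \eqref{eq:eta}, $\arg X+\arg Z=2\pi-2\psi$. The inequality $\sin\phi_1\sin\phi_2\le\sin^2\frac{\phi_1+\phi_2}2$ and \eqref{eq:h} then give
\[
\im X\,\im Z\le\omega^2|g|^2\sin^2\psi=\omega^2(\omega h)^2\le\omega^2h_0^2.
\]
Both cases are impossible, so $P\in\mathcal P_\omega$.

\subsubsection*{IV. Construction of a Two-Bus Mode}
By \eqref{eq:notg}, $X\ne0$, and hence $\eta>0$. We construct $X'\in g+\mathcal P_\omega$ and $Z'\in g+\mathcal Q_\omega$ with
\begin{equation}\label{eq:goal}
X'Z'=\omega^2g^2.
\end{equation}
For the corresponding member of the code, $\chi(\jj\omega)=\Delta^2X'Z'-\omega^2=0$. This contradicts (iii) and proves the theorem.

Suppose that $\re g\ge0$, so that $\psi\le\pi/2$ and $\re Z>0$. If $\im Z\ge0$, take $X'=X$ and $Z'=Z/\eta$, which moves $Z$ to the right and upward. Otherwise $\arg Z\in[-\psi,0)$, and \eqref{eq:eta} gives $\arg X\in(-2\psi,-\psi]$.

Suppose that $\re g<0$, so that $\psi>\pi/2$ and $\re X<0$. If $\im X\ge0$, take $X'=X/\eta$ and $Z'=Z$, which moves $X$ to the left and upward. Otherwise $\arg X\in(-\pi,-\psi]$, and \eqref{eq:eta} gives $\arg Z\in[-\psi,\pi-2\psi)$.

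In both remaining cases, $X$ and $Z$ lie in the open lower half plane. Let $\phi_0=\min\{\pi+\arg X,-\arg Z\}$. For $\phi\in[0,\phi_0)$, move $X$ horizontally to the left until its argument is $\arg X-\phi$, and move $Z$ horizontally to the right until its argument is $\arg Z+\phi$. The new points lie in $g+\mathcal P_\omega$ and $g+\mathcal Q_\omega$. Their product has the same argument as $XZ$, and its modulus is
\[
\frac{|\im X|\,|\im Z|}{|\sin(\arg X-\phi)|\,|\sin(\arg Z+\phi)|}.
\]
This is continuous in $\phi$, equals $\eta\omega^2|g|^2$ at $\phi=0$, and tends to infinity as $\phi\to\phi_0$. It therefore takes the value $\omega^2|g|^2$, which gives \eqref{eq:goal}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:full}}

\subsubsection*{I. Line Variables}
Let $T(s)(\theta,u)=0$, with $(\theta,u)\ne0$ and $s\notin(-\infty,0]\cup\{-\rho\pm\jj\}$. Put $\xi=\rho+s\ne0$, $x=C\theta$, $y=Cu$, $f=g(x+\xi y)$ and $z=g(y-\xi x)$. Then
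\begin{gather}
Y_\p\theta=-C^\top f,\qquad Y_\q u=-C^\top z,\label{eq:fz1}\\
x=f-\xi z,\qquad y=\xi f+z.\label{eq:fz2}
\end{gather}
The polynomials in \eqref{eq:avg} do not vanish at $s$. Hence $x=0$ implies $\theta=0$ and $C^\top f=0$. As $f$ lies in the range of $C$, this gives $f=0$, then $y=0$, and finally $u=0$. Thus $x\ne0$, and in the same way $y\ne0$. By \eqref{eq:fz1}, \eqref{eq:avg} and \eqref{eq:CW},
\begin{align*}
P_0&:=-x^\star f/\|x\|^2=\sigma(as+ms^2),\\
Q_0&:=-y^\star z/\|y\|^2=\sigma'(k+cs),
\end{align*}
with $\sigma,\sigma'\ge1$, $(a,m)\in\mathcal P$ and $(k,c)\in\mathcal Q$. In particular, $P_0\ne0$ and $1+Q_0\ne0$.

\subsubsection*{II. A Common Test Vector}
Since $\xi f=y-z$,
\[
\bar\xi\,f^\star y=\|y\|^2(1+\bar Q_0),\qquad-\bar\xi\,f^\star z=\|y\|^2Q_0+\|z\|^2.
\]
So $f^\star x$ and $f^\star y$ are nonzero, and we may define
\begin{align*}
P&:=-\frac{f^\star f}{f^\star x}=\frac{\|f\|^2}{|P_0|^2\|x\|^2}\,P_0,\\
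Q&:=-\frac{f^\star z}{f^\star y}=Q_0+t(1+Q_0),
\end{align*}
where $t=(\|z\|^2/\|y\|^2-|Q_0|^2)/|1+Q_0|^2$. By the Cauchy--Schwarz inequality, the factor in front of $P_0$ is at least one, and $t\ge0$. The closure properties of $\mathcal P$ and $\mathcal Q$ show that $P=a's+m's^2$ and $Q=k'+c's$ for some member $(a',m',k',c')$ of $\mathcal P\times\mathcal Q$. Multiplying \eqref{eq:fz2} by $f^\star$ gives
\[
(1+P)f^\star x=\xi Q\,f^\star y,\qquad(1+Q)f^\star y=-\xi P\,f^\star x.
\]
The product of these equations yields $\hat\chi(s)=0$.

\subsubsection*{III. Stability}
If $\hat\chi$ is Hurwitz on $\mathcal P\times\mathcal Q$, then $\det T$ has no zero in the closed RHP other than the origin. The symmetric part of $T(0)$ is $\diag(K(0),Y_\q(0)+K(0))$, and $C\one=0$. So the left and right kernels of $T(0)$ are spanned by $(\one,0)$. The zero at the origin is simple, because $(\one,0)^\top T'(0)(\one,0)=\sum_iw_ia_i>0$. Lemma~\ref{lem:zeros} gives stability.

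Conversely, take two identical converters with $v_1=v_2=\bar v$. The restriction of $T$ to antisymmetric vectors has determinant $w_1^2g\hat\chi$, and $\hat\chi(0)>0$. By Lemma~\ref{lem:zeros}, stability forces $\hat\chi$ to be Hurwitz.\hfill$\square$

\section{Numerical Case Study}\label{sec:case}
We evaluate the formulas for the three-bus data of \cite{haberle}. These are $\rho=0.05$, $\bar v=1.1$, $v_i\ge0.9$, $\sum_jb_{ij}=5$ and $d_{\q,i}=0.01$ in the global per unit system. All filter time constants are $0.1$\,s at $50$\,Hz. Thus $\ttau_{\p,i}=\ttau_{\q,i}=10\pi$ and $\alpha_{\q,i}<0.068$. We take $\mu=0.0022$. For Rule B we use $\nu=0.39$. For Corollary~\ref{cor:full}(a), which requires equal voltages, we use $\nu=0.37$, $\bar\alpha=0.068$ and $\bar\tau=31.5$.

\begin{table}[ht]
\centering
\caption{Limits on the frequency droop for the data of \cite{haberle}}
\label{tab:case}
\begin{tabular}{lccc}
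\toprule
Condition&Model&$\alpha_\p$&$d_\p/\omega_0$\\
\midrule
\cite[Thm.~2]{haberle}&\eqref{eq:N}&$0.020$&$0.33\%$\\
Rule A&\eqref{eq:N}&$0.047$&$0.77\%$\\
Rule B&\eqref{eq:N}&$1.86$&$30.7\%$\\
Corollary~\ref{cor:full}(a)&\eqref{eq:Nfull}&$1.79$&$29.5\%$\\
\midrule
Necessary bound \eqref{eq:sisop}&\eqref{eq:N}&$2.91$&$48.1\%$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:case} lists the results. With the same filters, Rule B certifies a frequency droop more than $90$ times that of \cite{haberle}. No monotone code that is safe on all networks can exceed this value by a factor of $1.6$. In particular, droops of a few percent are certified for this model.

\section{Conclusion}\label{sec:concl}
For the dynamic network model of \cite{haberle} with uniform R/X ratio, two identical converters on one line decide whether a monotone code satisfying \eqref{eq:restr} is safe on every network. Our closed-form rules attain the asymptotically optimal frequency-droop bounds and also cover non-uniform ratios. They show that the limit of order $\rho$ on the frequency droop disappears once a minimum virtual inertia is required.

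We have not obtained an exact test for non-uniform ratios, and our results for the unapproximated lines are confined to zero power flow. Steady-state angle differences, loads and inner control loops remain outside the analysis.

\appendices

\section{Proof of Lemma~\ref{lem:net}}
The quadratic forms are sums over lines. Consider a line with $v_i\ge v_j$, and put $t=v_j/v_i\in(0,1]$, $A=|\theta_i|$ and $B=|\theta_j|$. Its contribution to $\theta^\star W\theta-\|C\theta\|^2$ is at least $b_ev_i^2F_1$, where
\begin{align*}
F_1&=2A^2+2B^2-(A+tB)^2\\
&=(A-tB)^2+2(1-t^2)B^2\ge0.
\end{align*}
This proves \eqref{eq:CW}. Its contribution to $-\theta^\star R\theta$ is $b_ev_i^2F_2/(1+\rho_e^2)$, where $F_2=(1-t)(tB^2-A^2)$. Now
\[
F_1-6F_2=(7-6t)A^2-2tAB+(2-6t+5t^2)B^2.
\]
The first coefficient is positive, and the determinant of this form is $(1-t)(14-40t+30t^2)\ge0$. Hence $F_2\le F_1/6$, which proves \eqref{eq:RW}. The bound on $r_i$ follows from $v_i(v_j-v_i)\le\bar v^2/4$.\hfill$\square$

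\section{Proofs of Lemmas~\ref{lem:zeros} and~\ref{lem:cont}}

\subsubsection*{Lemma~\ref{lem:zeros}}
Let $H=J\mathcal D_0=ST^{-1}$. The other three matrices in Definition~\ref{def:stab} are
\[
I-H\mathcal D_0^{-1},\qquad I-\mathcal D_0^{-1}H,\qquad(I-\mathcal D_0^{-1}H)\mathcal D_0^{-1}.
\]
Since $\mathcal D_0^{-1}$ is polynomial, their finite poles are poles of $H$. At $s=\infty$, the matrix $I+\mathcal D_0\mathcal N_0$ is diagonal, with entries $1$ or $1+r_i/(w_ik_i)$. These are positive by \eqref{eq:stiff}, so all four matrices are proper.

The matrix $T$ is analytic in the closed RHP, and $S$ is invertible except at the origin. So a nonzero point of the closed RHP is a pole of $H$ exactly when it is a zero of $\det T$.

The matrix $L=K(0)-R$ is the Laplacian with weights $b_{ij}v_iv_j/(1+\rho_{ij}^2)$. Hence $T(0)(\one,0)=0$ in both models. If the zero of $\det T$ at the origin is simple, then $T^{-1}$ has a simple pole there, and the columns of its residue are multiples of $(\one,0)$. They are annihilated by $S(0)$, so $H$ is analytic at the origin.\hfill$\square$

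\subsubsection*{Lemma~\ref{lem:cont}}
Let $T_\lambda=Y+\lambda N$. For $\lambda>0$, this is $\lambda$ times the characteristic matrix with the gains multiplied by $\lambda$. We have
\[
T_\lambda(0)=\diag\big(\lambda L,\;Y_\q(0)+\lambda R+\lambda K(0)\big),
\]
and the second block is positive definite by \eqref{eq:stiff}. For $\lambda\in(0,1]$, the kernel of this symmetric matrix is therefore spanned by $(\one,0)$. Moreover,
\[
(\one,0)^\top T_\lambda'(0)(\one,0)=\sum_iw_ia_i-\lambda\sum_eb_eh_e(0)(v_i-v_j)^2.
\]
This is positive, because $\sum_iw_ia_i\ge4\bar v^2\sum_eb_eh_e(0)$. So the zero of $\det T_\lambda$ at the origin is simple, and $\det T_\lambda(s)/s$ has no zero on the imaginary axis.

As $|s|\to\infty$, $\det(I+\lambda Y^{-1}N)$ converges, uniformly for $\lambda\in[0,1]$, to a product of factors $1$ or $1+\lambda r_i/(w_ik_i)$. These are bounded away from zero. The zeros of $\det T_\lambda$ in the RHP thus stay in a fixed bounded set. By the argument principle, their number is constant for $\lambda\in(0,1]$.

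It remains to consider small $\lambda$. The only zero of $\det Y$ in the closed RHP is the origin, and it has order $n$. So only the $n$ zeros of $\det T_\lambda$ near the origin can lie in the closed RHP. Locally uniformly in $\zeta$, as $\lambda\to0$,
\[
\lambda^{-n}\det T_\lambda(\lambda\zeta)\to\det\big(\zeta W\diag(a_i)+L\big)\det Y_\q(0).
\]
The limit has $n-1$ negative roots. Hence $n-1$ of these zeros lie in the open LHP, and the last one is the origin. Lemma~\ref{lem:zeros} now applies at $\lambda=1$.\hfill$\square$

\section{Proofs of the Corollaries}

\subsubsection*{Corollary~\ref{cor:contain}}
The constant $c_{4,\rho}$ of \cite{haberle} is the positive root of $F(x)=2\rho x^2+(5-2\rho^2)x-2\rho$, so $c_{4,\rho}=2\rho/5+O(\rho^3)$. In our notation, their conditions (25d), (26d) and (26a) give
\[
\alpha_{\p,i}<c_{4,\rho},\quad\frac{\alpha_{\q,i}}{\ttau_{\q,i}}<c_{4,\rho},\quad\alpha_{\q,i}<\tfrac54\bar v^2(1+\rho^2).
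\]
Since $F(\rho/2)=\rho(1-\rho^2)/2\ge0$, we have $c_{4,\rho}\le\rho/2$, which gives Rule A. The other claims follow from $\frac54\bar v^2<3$.\hfill$\square$

\subsubsection*{Corollary~\ref{cor:sharp}}
Part (a) consists of \eqref{eq:sisop} and \eqref{eq:a0}. Both were derived from (ii) in the proof of Theorem~\ref{thm:exact}, without using \eqref{eq:restr}.

For (b), put $s=\jj+\rho\zeta$ and let $\rho\to0$. Locally uniformly in $\zeta$, we have $\Delta/\rho\to D:=2\jj(1+\zeta)$ and $1+s^2\to0$, while
\[
\frac1{\rho P}\to\gamma_\p:=\frac{2p_0}{\jj(1+\jj\ttau_\p)},\qquad\frac1{\rho Q}\to\gamma_\q:=\frac{2q_0}{\jj}.
\]
Hence $\chi/(\rho^2PQ)\to D(D+\gamma_\p+\gamma_\q)$. The limit vanishes at $\zeta=-1+p_0/(1+\jj\ttau_\p)+q_0$, which has positive real part. For small $\rho$, $\chi$ therefore has a root in the open RHP.\hfill$\square$

\subsubsection*{Corollary~\ref{cor:full}}
At $s=\jj\omega$ with $\omega>0$, put $\xi=\rho+\jj\omega$ and
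\[
\gamma=\frac{2\alpha_\q}{1+\omega^2\ttau_\q^2},\qquad E=\Delta+\frac1Q=\Delta+\gamma(1-\jj\omega\ttau_\q).
\]
If $E\ne0$, the equation $\hat\chi(\jj\omega)=0$ is equivalent to $-P=1-\xi^2/E$, that is, to
\begin{align}
a&=\frac{2\rho(1+\gamma)+(\rho^2-\omega^2)\ttau_\q\gamma}{|E|^2},\label{eq:fa}\\
m\omega^2&=1+\frac{(\omega^2-\rho^2)\re E-2\rho\omega\im E}{|E|^2}.\label{eq:fm}
\end{align}

(a) With $\delta=2(\rho-\mu)$, the conditions read
\begin{gather*}
k\ge\frac1{2\bar\alpha},\qquad\frac1{2\mu}\le c\le\bar\tau k,\\
a>\frac{2\rho(1+\rho\bar\alpha\bar\tau)}{(1-\nu)^2},\qquad m>\frac1\nu+\Big(1+\frac{3\rho^2}\nu\Big)\frac\kappa\delta.
\end{gather*}
They define sets $\mathcal P$ and $\mathcal Q$ as in Theorem~\ref{thm:full}. The number $E$ satisfies \eqref{eq:E}, and hence also \eqref{eq:E2} and \eqref{eq:invE}.

Suppose that $\hat\chi(\jj\omega)=0$. If $\omega^2\le\nu$, then $|E|\ge(1-\nu)(1+\gamma)$ and $\ttau_\q\gamma\le2\bar\alpha\bar\tau$, so \eqref{eq:fa} contradicts the bound on $a$. Now let $\omega^2>\nu$. For $\omega<1$, the numerator in \eqref{eq:fm} is at most $(\omega^2+3\rho^2)\re E$, by \eqref{eq:E2}. For $\omega\ge1$, it is at most $(\omega^2+\rho^2)|\re E|$, and $|\re E|/|E|^2\le1/(2\delta)$. In both cases $m\omega^2\le1+(\omega^2+3\rho^2)\kappa/\delta$, which contradicts the bound on $m$. Since $\hat\chi(0)>0$, no member of $\mathcal P\times\mathcal Q$ has a root on the imaginary axis.

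Replace $(P,Q)$ by $\sigma(P,Q)$, with $\sigma\ge1$. The polynomial $\hat\chi/\sigma^2=\Delta PQ+(P+Q)/\sigma+1/\sigma^2$ has a fixed leading term and tends to $\Delta PQ$. The roots of the limit lie in the open LHP, except for a simple root at the origin. For large $\sigma$, the corresponding root of $\hat\chi$ is real, and it is negative because all coefficients are positive. So $\hat\chi$ is Hurwitz for large $\sigma$, and by continuity for $\sigma=1$. Theorem~\ref{thm:full} gives the claim.

(b) Take $v_1=v_2=\bar v=1.1$ and $\alpha_\q=1$. Conditions (25) and (26) of \cite{haberle} then hold, for every $\ttau_\p$, once $\alpha_\p$ and $1/\ttau_\q$ are below positive thresholds that depend only on $\rho$. Define $a$ and $m$ by \eqref{eq:fa} and \eqref{eq:fm}. For fixed $\ttau_\q$ and $\omega\to0$,
\[
a\to\frac{6\rho+2\rho^2\ttau_\q}{(3+\rho^2)^2},\qquad m\omega^2\to\frac3{3+\rho^2}.
\]
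Choose $\ttau_\q$ large and then $\omega>0$ small. Then $(a,m)\in\mathbb H$, and both $\alpha_\p=1/(2a)$ and $1/\ttau_\q$ are below the thresholds. Since $\hat\chi(\jj\omega)=0$, the two-bus system is not stable.\hfill$\square$

\begin{thebibliography}{11}

\bibitem{haberle}
V.~H\"aberle, X.~He, L.~Huang, F.~D\"orfler, and S.~Low, ``Decentralized parametric stability certificates for grid-forming converter control,'' arXiv:2503.05403, 2025.

\bibitem{gross}
D.~Gro{\ss}, ``Compensating network dynamics in grid-forming control,'' in \emph{Proc. 58th Allerton Conf. Communication, Control, and Computing}, 2022.

\bibitem{gorbunov}
A.~Gorbunov, J.~C.-H. Peng, J.~W. Bialek, and P.~Vorobev, ``Identification of stability regions in inverter-based microgrids,'' arXiv:2111.01028, 2021.

\bibitem{huang}
L.~Huang, V.~H\"aberle, R.~Leng, H.~Xin, H.~Geng, F.~D\"orfler, and X.~He, ``Decentralized stability certificates for interoperability in power-electronics-dominated power systems,'' arXiv:2610.26527, 2026.

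\bibitem{pates}
R.~Pates and E.~Mallada, ``Robust scale-free synthesis for frequency control in power systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~3, 2019.

\bibitem{saba}
D.~Saba and D.~Gro{\ss}, ``Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics,'' arXiv:2601.19000, 2026.

\bibitem{wang}
Z.~Wang, S.~Chatterjee, S.~Geng, R.~Pates, and E.~Mallada, ``Decentralized stability certificates in IBR-dominated grids: The role of the network state,'' arXiv:2607.01643, 2026.

\bibitem{vorobev}
P.~Vorobev, S.~Chevalier, and K.~Turitsyn, ``Decentralized stability rules for microgrids,'' in \emph{Proc. American Control Conf.}, 2019.

\bibitem{hallinan}
L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play stability conditions for AC grids, Part I,'' arXiv:2609.07315, 2026.

\bibitem{sdp}
A.~Gorbunov, Y.~Chen, J.~Bialek, B.~Chaudhuri, J.~Ma, G.~Verbi\v{c}, and P.~Vorobev, ``Systematic SDP search for decentralized stability certificates,'' arXiv:2610.02904, 2026.

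\bibitem{langer}
H.~Langer and C.~Tretter, ``Spectral decomposition of some nonselfadjoint block operator matrices,'' \emph{J. Operator Theory}, vol.~39, pp.~339--359, 1998.

\end{thebibliography}

\end{document}
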